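# One Sample Earns Nearly Half the Optimal Revenue from Non-Identical Regular Bidders in Large Permutation Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller faces independent bidders with different, unknown, regular valuation distributions, and has one sample from each. We compare her revenue with that of Myerson's auction for the true distributions under an arbitrary downward-closed constraint. In this setting, VCG with sampled or monopoly reserves has no constant guarantee.

Suppose that bidders are placed in the positions of the set system uniformly at random. We give a truthful, prior-independent auction that earns a $1/2-\epsilon$ fraction of the optimal revenue, minus $C(\epsilon)$ times the optimal revenue from a single item. A variant earns a constant fraction in markets of every size. With a number of samples depending only on $\epsilon$, the fraction $1/2$ becomes $1-1/e$. No fixed number of samples does better.

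Random placement is unnecessary when the constraint is symmetric. If instead the bidders' distributions are drawn independently from known populations, one sample earns at least half of the optimum in every fixed downward-closed environment, with no additive loss.

**Keywords:** Auctions, Prior Independence, Samples, Downward-Closed Environments

## 1. INTRODUCTION

**Local and Global Guarantees.** Offer a bidder a price equal to an independent sample from her own distribution. If the distribution is regular, this earns half of the monopoly revenue. Dhangwatnotai, Roughgarden and Yan [9] asked how far this local guarantee extends to auctions with many bidders.

They kept the factor $1/2$ for identically distributed bidders in a matroid. They obtained smaller constants for non-identical bidders in a matroid, and for all downward-closed environments under the monotone hazard rate condition. They also observed that their mechanism has no constant guarantee for regular bidders in general downward-closed environments. Knowing the monopoly reserves exactly does not repair VCG there [16].

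The difficulty is that VCG chooses among feasible sets by welfare. With heavy tails, a set can have large welfare and little extractable revenue. Myerson's auction recognizes such sets from the tails of the distributions, which one sample does not reveal.

**Our Approach.** We allow every bidder an arbitrary regular distribution and place no restriction on the downward-closed set system. We do restrict how the two are aligned.

Following Hartline and Yan [17], we work in *permutation environments*, where bidders occupy the positions of the set system in random order. More generally, the positions may be divided into *blocks*, with bidders shuffled only within each block. Our benchmark, $\mathrm{OPT}$, is the optimal revenue of a seller who knows every bidder's distribution and position.

**Our Results.** Let $\Delta$ be the sum, over blocks, of the optimal revenue from selling one item to the bidders of that block. All results concern independent regular bidders.

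1. With one sample per bidder, a truthful prior-independent mechanism earns at least $(\frac12-\epsilon)\mathrm{OPT}-C(\epsilon)\Delta$ in every downward-closed permutation environment (Theorem 3.5). Thus the single-bidder factor survives in *large* markets, meaning those with $\Delta=o(\mathrm{OPT})$.
2. With one block, a variant earns a constant fraction of $\mathrm{OPT}$ with no large-market assumption (Corollary 3.11).
3. If each bidder's distribution is drawn independently from a known population, one sample earns half of the expected optimum in every fixed downward-closed environment (Theorem 3.4).
4. With a number of samples independent of the number of bidders, the factor $1/2$ in the first result rises to $1-1/e$. This is optimal, even for multi-unit auctions (Theorems 4.2 and 4.3).

When positions within a block are interchangeable, the permutation results hold for every placement. Examples include multi-unit auctions, which have one block, and single-minded combinatorial auctions, which have one block per demanded bundle.

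We do **not** obtain a constant factor for an adversarial placement in an arbitrary set system. In that case each bidder may form her own block, and the additive term makes our bound vacuous.

**The Main Ideas.** The first step is to strengthen the local guarantee. Serving a bidder has an opportunity cost $t$, so we study pricing with a production cost. Let $s$ be the sample and let $U$ be uniform on $(0,1]$. We prove that the price
$$\max\{s,\ t(1+1/U)\}$$
earns, at cost $t$, at least half of the optimal profit at cost $2t$. At $t=0$ this is the guarantee of [9].

The inequality is additive over bidders. It therefore compares two aggregate revenue curves: that of full price discrimination, and that of a common price combined with each bidder's sampled reserve. The second curve can be learned from the market, even though no individual distribution can. Our mechanism replaces bids by the slopes of this curve before choosing a feasible set.

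**Further Related Work.** Constant-factor prior-free mechanisms for downward-closed permutation environments appear in [7, 14, 17]. Their envy-free benchmark is anonymous. For non-identical bidders it can be smaller than $\mathrm{OPT}$ by a logarithmic factor, as digital goods with deterministic values $1,1/2,\dots,1/n$ show. Learning a revenue curve from a random subset of bidders comes from this literature and from [3].

The use of marginal revenues, and the fact that comparisons of revenue curves lift to auctions, go back to Bulow and Roberts [5] and Alaei et al. [1]. Theorem 3.4 applies that principle to our new local inequality.

Feng and Jin [10] extend the downward-closed guarantees of [9, 16] to quasi-MHR distributions. Guruganesh et al. [13] study heterogeneous bidders without samples. Near-optimal revenue requires a number of samples per bidder that grows with $n$ [6, 12], and polynomially many suffice in downward-closed environments [8]. Our lower bound uses hidden truncations, as in [6].

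For one regular bidder and one sample, $1/2$ is optimal among deterministic rules [18], and randomization helps only slightly [2, 11]. Random markups are used in [11, 15]. The markup in Section 4 resembles the equalizing distributions of robust pricing [4].

## 2. PRELIMINARIES

**Environments.** There are $n$ bidders, $n$ positions, and a downward-closed family of feasible sets of positions. Bidders and positions are divided into corresponding blocks of equal size. Within each block, the placement is uniformly random and independent of everything else. The seller observes it.

If the feasible family is invariant under permutations within blocks, the seller can perform this shuffle herself. We assume that every singleton is feasible. Other positions can be deleted after conditioning on their occupants.

For nonnegative weights $w$ on the bidders, let $f(w)$ be the maximum weight of a feasible set. Let $\bar f(w)$ be its average over placements. We always select a maximizing set that contains only positive weights, breaking ties by a fixed order on sets of positions.

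**Truthful Mechanisms.** Bidder $i$ has value $v_i\sim F_i$. The seller has one or more samples from $F_i$, and all values and samples are independent. Our mechanisms have monotone allocation rules and charge threshold prices. They are therefore dominant-strategy truthful and individually rational for every placement, every sample, and every outcome of their coins.

**Optimal Auctions.** As in [9], supports are bounded, although no guarantee depends on the bound. Let $v(q)$ be the value at upper quantile $q$. A distribution is *regular* if its revenue curve $R(q)=q\,v(q)$ is concave. This permits an atom at the top of the support.

The virtual value is $\varphi=R'(q)$. It satisfies $\varphi\le v$ and, for $t\ge0$,
$$\mathbf E(\varphi-t)^+=\max_q\,[R(q)-tq]. \tag{1}$$
The right side is the optimal profit at production cost $t$. By Myerson's theorem [19],
$$\mathrm{OPT}=\mathbf E\,\bar f(\varphi^+),\qquad \Delta=\sum_B\Delta_B,\qquad \Delta_B=\mathbf E\max_{i\in B}\varphi_i^+,$$
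where $B$ ranges over blocks. Myerson's theorem and (1) also hold for irregular distributions, with ironed virtual values.

Capping a regular value at $H$ preserves regularity, because the revenue curve becomes $\min\{R(q),Hq\}$. The capped virtual value $\varphi^H$ satisfies
$$\varphi^H\le H,\qquad \varphi^+\le(\varphi^H)^++(\varphi-H)^+. \tag{2}$$

## 3. GUARANTEES FROM ONE SAMPLE

Section 3.1 defines the mechanism. Section 3.2 proves the local inequality and applies it in a setting that requires no learning. Section 3.3 proves the main theorem, and Section 3.4 removes the large-market assumption at the cost of a constant factor.

### 3.1 The Rescored Sample Mechanism

A *reserve rule* maps a bidder's samples to a nonnegative reserve $\rho$ that is at most the largest sample. The *identity rule* returns the single sample.

**Definition 3.1 (Rescored Sample).** Fix a reserve rule and $\epsilon\in(0,1/10]$. Perform steps (1)–(4) separately in each block.

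1. Put each bidder in a set $T_0$ independently with probability $\epsilon$. Let $H$ be the second-highest bid in $T_0$, or zero if there is none. If $H=0$, serve nobody in this block. Otherwise cap all remaining bids and samples at $H$, and compute each reserve $\rho_i$ from the capped samples.

2. Put each remaining bidder in a *training set* $T$ independently with probability $\epsilon$. The others form the *market* $M$. Say that $i$ *accepts* $\tau\in[0,H]$ if her bid is at least $p_i(\tau)=\max\{\rho_i,\tau\}$. Define
$$Q_T(\tau)=\frac1\epsilon\sum_{i\in T}\mathbf 1[i\text{ accepts }\tau],\qquad
R_T(\tau)=\frac1\epsilon\sum_{i\in T}p_i(\tau)\mathbf 1[i\text{ accepts }\tau].$$

3. Scan, in decreasing order, the training bids that meet their reserves. Keep the first, and then keep a bid whenever $Q_T$ has grown by a factor of at least $1+\epsilon$ since the last kept bid. Let $\Psi$ be the least concave nondecreasing function above $(0,0)$ and the kept points $(Q_T(\tau),R_T(\tau))$. Denote its vertices other than the origin by $(k_c,R_c)$, for $c=1,\dots,L$. Let their thresholds be $\tau_1>\dots>\tau_L$ and their incoming slopes be $\sigma_1>\dots>\sigma_L>0$.

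4. The *class* of a market bidder is the least $c$ for which she accepts $\tau_c$. Her *score* is $w_i=\sigma_c$. Bidders with no class, including those outside $M$, have score zero.

5. Discard each market bidder independently with probability $\epsilon$. Among the remaining bidders of all blocks, serve a feasible set of maximum total score. Charge threshold prices.

Bidders in $T_0\cup T$ never win. A market bidder's bid affects only her own score, and does so monotonically. Hence the mechanism is truthful. It runs in polynomial time given the reserves and an oracle for exact maximum-weight feasible sets.

Set $k_0=R_0=0$. The construction gives
$$\sigma_1\le H,\qquad k_c\ge(1+\epsilon)k_{c-1},\qquad
R_T(\tau)\le(1+\epsilon)\Psi(Q_T(\tau)). \tag{3}$$
Only the last inequality needs proof. Assume $Q_T(\tau)>0$, and let $\tau'$ be the smallest kept bid that is at least $\tau$. Then $Q_T(\tau')\le Q_T(\tau)\le(1+\epsilon)Q_T(\tau')$. A bidder who accepts $\tau$ but not $\tau'$ pays less than $\tau'$. Therefore
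$$R_T(\tau)\le R_T(\tau')+\epsilon\tau'Q_T(\tau')\le(1+\epsilon)R_T(\tau').$$

### 3.2 Warm-Up: One Bidder and Known Populations

**Definition 3.2 (Local Ratio).** A reserve rule has *local ratio* $\alpha\le1$ if the following holds for every $t\ge0$. There is an independent random threshold $\tau\ge t$, whose law depends only on $t$, such that for every regular distribution the price $p=\max\{\rho,\tau\}$ satisfies
$$\mathbf E\big[(p-t)\mathbf 1[v\ge p]\big]\ge\mathbf E(\alpha\varphi-t)^+.$$

**Lemma 3.3 (One Sample with a Cost).** *The identity rule has local ratio $1/2$, using $\tau=t(1+1/U)$ with $U$ uniform on $(0,1]$.*

PROOF. Let $q^*$ maximize $R(q)-2tq$. Our profit is never negative, so we may assume this maximum is positive. Rescale so that $R(q^*)=1$. By (1), we must show that twice the expected profit is at least $1-2tq^*$.

First fix $\tau\le v(q^*)=1/q^*$, and put $z=\Pr[v\ge\tau]\ge q^*$. A sample at quantile $q<z$ gives profit at least $R(q)-tq$. A sample at quantile $q>z$ gives profit $(\tau-t)z$. Since $R(z)\ge\tau z$, concavity gives
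$$\int_0^zR(q)\,dq\ge\frac{q^*}{2}+\frac{(z-q^*)(1+\tau z)}2.$$
Hence the expected profit $P(\tau)$ satisfies
$$2P(\tau)\ge z(1-\tau q^*)+(\tau-t)(2z-z^2). \tag{4}$$
The right side is nondecreasing in $z\in[0,1]$.

Put $a=1-q^*$. If $a>0$, concavity gives $R(q)\ge(1-q)/a$ on $[q^*,1]$. Evaluating at $q=1/(1+\tau a)$ shows that $z\ge1/(1+\tau a)$. Substituting in (4), with $x=\tau a/(1+\tau a)$, gives
$$2P(\tau)\ge1-t+x^2(t+1/a). \tag{5}$$
If $a=0$, then $z=1$ and (4) gives $2P(\tau)\ge1-t$.

The event $\tau\le1/q^*$ is the event $U\ge u$, where $u=tq^*/(1-tq^*)$. Its probability is $(1-2tq^*)/(1-tq^*)$. It therefore suffices to prove
$$\mathbf E[2P(\tau)\mid U\ge u]\ge1-tq^*=1-t+ta.$$
This is immediate if $ta=0$. Otherwise let $\beta=ta/(1+ta)$. By (5), it suffices to show that $\mathbf E[x^2\mid U\ge u]\ge\beta a$.

We have $x=\beta(1+U)/(U+\beta)$, and $x=a$ at $U=u$. Also,
$$(1+U)^2\ge(U+\beta)^2+1-\beta^2,\qquad
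\mathbf E[(U+\beta)^{-2}\mid U\ge u]=\frac1{(u+\beta)(1+\beta)}.$$
Consequently,
$$\mathbf E[x^2\mid U\ge u]\ge\beta^2\left(1+\frac{1-\beta}{u+\beta}\right)
=\beta\cdot\frac{\beta(1+u)}{u+\beta}=\beta a.\qquad\square$$

The next theorem shows why it is useful to control every cost $t$.

**Theorem 3.4 (Known Populations).** *Fix any downward-closed environment and any placement. Suppose the $F_i$ are drawn independently from known, possibly different, laws over regular distributions with uniformly bounded supports. A seller who sees only one sample from each $F_i$ can truthfully earn at least half the expected optimal revenue of a seller who sees the $F_i$.*

PROOF. Given the samples, the values are independent. Run Myerson's auction for their posterior distributions. Its revenue is $\mathbf Ef(\psi^+)$, where $\psi_i$ is the posterior ironed virtual value.

By (1), $\mathbf E(\psi_i-t)^+$ is the best profit obtainable at cost $t$ after seeing the sample. Lemma 3.3, averaged over $F_i$, gives
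$$\mathbf E(\psi_i-t)^+\ge\mathbf E(\varphi_i/2-t)^+\qquad\text{for all }t\ge0.$$
As a function of one weight $w_i\ge0$, $f$ is a constant plus $(w_i-t)^+$, where $t\ge0$ depends only on the other weights. The pairs $(\psi_i,\varphi_i)$ are independent across bidders. We can therefore replace $\psi_i^+$ by $\varphi_i^+/2$, one coordinate at a time, without increasing $\mathbf Ef$. $\square$

### 3.3 Unknown Distributions in Permutation Environments

**The Main Theorem.**

**Theorem 3.5 (Permutation Environments).** *If the reserve rule has local ratio $\alpha$, then in every downward-closed permutation environment with independent regular bidders, Rescored Sample has expected revenue at least*
$$(\alpha-O(\epsilon))\,\mathrm{OPT}-C(\epsilon)\,\Delta.$$
*In particular, one sample per bidder gives this bound with $\alpha=1/2$.*

Here and below, $O(\cdot)$ hides absolute constants, and $C$ denotes constants depending only on $\epsilon$. We will show that payments nearly cover the scores, and that scores nearly cover $\alpha$ times the virtual values.

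**Three Tools.** The first is where we use random placement.

**Lemma 3.6.**

*(a) For fixed weights, the probability that a bidder is selected is nondecreasing in weight within each block.*

*(b) Let $\gamma\ge1$ and $D_B\ge0$. Suppose nonnegative weights $a,b$ satisfy*
$$\sum_{i\in B}(b_i-t)^+\le\gamma\sum_{i\in B}(a_i-t)^++D_B$$
*for every block $B$ and all $t\ge0$. Then $\bar f(b)\le\gamma\bar f(a)+\sum_BD_B$.*

PROOF. (a) Equal weights are symmetric, and zero weights are never selected. Suppose $w_i>w_j>0$, and consider a placement in which $j$ is selected but $i$ is not. Exchange their positions. Sets containing $i$'s new position but not $j$'s gain $w_i-w_j$, and no other set gains. Thus $i$ is now selected and $j$ is not. The exchange preserves probability.

(b) Take $t$ to be the $k$th largest entry of $a$ in $B$. The hypothesis shows that the $k$ largest entries of $b$ sum to at most $D_B$ plus $\gamma$ times the corresponding sum for $a$.

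Since $\bar f$ is symmetric within blocks, we may sort $a$ and $b$ in the same order. Let $x_i$ be the selection probabilities under $b$. By (a) and summation by parts,
$$\bar f(b)=\sum_i b_ix_i\le\gamma\sum_i a_ix_i+\sum_BD_B\le\gamma\bar f(a)+\sum_BD_B.\qquad\square$$

**Lemma 3.7.** *Let $h_i$ be independent random nonincreasing functions from an interval to $[0,1]$, and let $G=\sum_i\mathbf Eh_i$. For $\delta>0$, the expectation of*
$$\sup_\tau\Big(\Big|\sum_i h_i(\tau)-G(\tau)\Big|-\delta G(\tau)\Big)^+$$
*is bounded by a constant depending only on $\delta$.*

PROOF. For each integer $j\ge0$, consider the interval on which $j\le G<j+1$, if it is nonempty. Let $X_j^+$ and $X_j^-$ be the sums of the suprema and infima of the $h_i$ on this interval. Each is a sum of independent $[0,1]$ variables. By monotone convergence, its mean lies in $[j,j+1]$.

The displayed quantity is at most
$$1+\sum_{j,\pm}\big(|X_j^\pm-\mathbf EX_j^\pm|-\delta j\big)^+.$$
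By Bernstein's inequality, the expected summands decay exponentially in $j$, with constants depending only on $\delta$. $\square$

The last tool explains step (5). Random discarding makes one bidder's change of class nearly invisible in the class sizes.

**Lemma 3.8.** *Let $X_\ell\sim\mathrm{Bin}(\ell,1-\epsilon)$, and let $X'$ be distributed as $X_{\ell-1}$, $1+X_{\ell-1}$ or $1+X_\ell$. If $\ell\ge C$, then every function $h$ with values in $[0,1]$ satisfies*
$$|\mathbf Eh(X')-\mathbf Eh(X_\ell)|\le\ell^{-1/4}\,\mathbf Eh(X_\ell)+\ell^{-2}.$$

PROOF. The three likelihood ratios at $j$ are
$$\frac{\ell-j}{\epsilon\ell},\qquad \frac{j}{(1-\epsilon)\ell},\qquad
\frac{\epsilon j}{(1-\epsilon)(\ell-j+1)}.$$
When $|j-(1-\epsilon)\ell|\le\ell^{2/3}$, each is within $C\ell^{-1/3}$ of one. By Hoeffding's inequality, the remaining values have probability $e^{-\Omega(\ell^{1/3})}$ under all four laws. $\square$

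**Estimates Within a Block.** Fix a block with $H>0$, and condition on $T_0$ and its bids. The remaining bidders are independent, with capped regular distributions.

Let $Q(\tau)$ be the expected number of them who accept $\tau$. Let $\widetilde R(\tau)$ be their expected total payment at the prices $p_i(\tau)$. Define $Q_M,R_M$ like $Q_T,R_T$, with normalizing factor $1/(1-\epsilon)$. Observe that
$$p_i(\tau)\mathbf 1[i\text{ accepts }\tau]
=\tau\,\mathbf 1[i\text{ accepts }\tau]+(\rho_i-\tau)^+\mathbf 1[v_i\ge\rho_i].$$

Set $\delta=\epsilon/100$. Apply Lemma 3.7 to the acceptance indicators and to the last term divided by $H$, multiplying each by the indicator of membership in $T$ or $M$. Apply it also to $(\alpha\varphi_i^H-t)^+/H$. We obtain a random variable $Z\ge1$, with conditional mean at most $C$, such that for $A\in\{T,M\}$ and all $\tau,t\in[0,H]$,
$$|Q_A-Q|\le\delta Q+Z,\qquad |R_A-\widetilde R|\le\delta\widetilde R+ZH, \tag{6}$$
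$$\sum_{i\notin T_0}(\alpha\varphi_i^H-t)^+
\le(1+\delta)\sum_{i\notin T_0}\mathbf E(\alpha\varphi_i^H-t)^++ZH. \tag{7}$$
In particular,
$$|Q_M(\tau_c)-k_c|\le3\delta k_c+3Z,\qquad
|R_M(\tau_c)-R_c|\le3\delta R_c+3ZH. \tag{8}$$

Let $n_c$ be the number of market bidders in class $c$. Put $m_c=n_1+\dots+n_c=(1-\epsilon)Q_M(\tau_c)$.

In the next two lemmas, all values, samples and sets $T_0,T,M$ are fixed. Only the placement and the discards remain random. Write $D=\sum_B Z_BH_B$, where blocks with $H=0$ contribute zero.

**Lemma 3.9 (Payments Cover Scores).** *The conditional expected revenue is at least $(1-O(\epsilon))\bar f(w)-CD$.*

PROOF. Fix a block. Let $N_c$ count its undiscarded class-$c$ bidders, so the $N_c$ are independent binomials. Given $N=(N_1,\dots,N_L)$, let $x_c(N)$ be the probability that a specified undiscarded class-$c$ bidder wins.

Set $x_{L+1}=0$, and set $x_c(N)=x_{c+1}(N)$ when $N_c=0$. By Lemma 3.6(a), $y_c=\mathbf Ex_c(N)$ is nonincreasing in $c$. Define
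$$\Lambda=\sum_cR_c(y_c-y_{c+1})=\sum_c(k_c-k_{c-1})\sigma_cy_c.$$
Since $R_c$ increases with $c$, we have $R_cy_c\le\Lambda$ for every $c$.

The expected score of the block's winners is at most $\sum_cn_c\sigma_cy_c$. The sequence $\sigma_cy_c$ is nonincreasing and bounded by $H$. Summation by parts and (8) give
$$\sum_cn_c\sigma_cy_c\le(1+3\delta)\Lambda+3ZH. \tag{9}$$

Now consider a bidder $i$ of class $c$. For $d\ge c$, let $Y_i(d)$ be her probability of winning if her score is replaced by $\sigma_d$. With $Y_i(L+1)=0$, her expected payment is
$$\sum_{d\ge c}p_i(\tau_d)\big(Y_i(d)-Y_i(d+1)\big). \tag{10}$$
The coefficients of the $Y_i(d)$ in (10) have total absolute value at most $2p_i(\tau_c)$.

Define her *nominal payment* by replacing $Y_i(d)$ with $(1-\epsilon)y_d$. It is at most $H$. By (8), the nominal payments sum to
$$(1-\epsilon)^2\sum_cR_M(\tau_c)(y_c-y_{c+1})\ge(1-O(\epsilon))\Lambda-3ZH. \tag{11}$$

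It remains to compare actual and nominal payments. Call class $c$ *large* if $k_c\ge KZ$, where $K$ is a sufficiently large constant depending on $\epsilon$. By (8), the other classes contain at most $CZ$ bidders in total. They account for at most $CZH$ of nominal payments.

If $c$ is large, (3) and (8) imply $n_c\le2k_c$ and $n_d\ge\ell_c:=\epsilon k_c/2$ for every $d\ge c$. Condition on $i$ surviving and give her score $\sigma_d$.

- If $d=c$, the law of $N_c$ becomes that of $1+X_{n_c-1}$.
- If $d>c$, the laws of $N_c$ and $N_d$ become those of $X_{n_c-1}$ and $1+X_{n_d}$.

At most two applications of Lemma 3.8 therefore give
$$|Y_i(d)-(1-\epsilon)y_d|\le3\ell_c^{-1/4}y_c+3\ell_c^{-2}.$$
The sum of $p_i(\tau_c)$ over class $c$ is at most $2R_c+3ZH$, and also at most $2k_cH$. Hence the total error over large classes is at most
$$6(2\Lambda+3ZH)\sum_{c\text{ large}}\ell_c^{-1/4}
+12H\sum_{c\text{ large}}k_c\ell_c^{-2}.$$
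The $k_c$ grow geometrically, so both sums are at most $\epsilon$ when $K$ is large enough.

Together with (9) and (11), this shows that the block's revenue is at least $1-O(\epsilon)$ times its winners' expected score, minus $CZH$. Finally, the expected total winning score is at least $(1-\epsilon)\bar f(w)$, since the survivors of an optimal set remain feasible. $\square$

**Lemma 3.10 (Scores Cover Virtual Values).** *Let $b_i=(\varphi_i^H)^+$ outside $T_0$, and let $b_i=0$ in $T_0$. Then*
$$\alpha\bar f(b)\le(1+O(\epsilon))\bar f(w)+CD.$$

PROOF. Fix a block and $t\in[0,H]$. The threshold in Definition 3.2 has the same law for all bidders, and thresholds above $H$ give zero profit. Summing the local inequalities gives
$$\sum_{i\notin T_0}\mathbf E(\alpha\varphi_i^H-t)^+
\le\sup_{\tau\in[0,H]}\big(\widetilde R(\tau)-tQ(\tau)\big)^+.$$
Put $\gamma=(1+3\delta)(1+\epsilon)$. By (7), (6) and (3),
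$$
\begin{aligned}
\sum_i(\alpha b_i-t)^+
&\le\max_{k\ge0}\,[\gamma\Psi(k)-tk]+4ZH\\
&=\sum_c(k_c-k_{c-1})(\gamma\sigma_c-t)^++4ZH.
\end{aligned}
$$
By (8), $k_c\le(1+O(\epsilon))m_c+4Z$. Summation by parts gives
$$\sum_i(\alpha b_i-t)^+\le(1+O(\epsilon))\sum_i(\gamma w_i-t)^++CZH.$$
For $t>H$ the left side is zero. Lemma 3.6(b) completes the proof. $\square$

*Proof of Theorem 3.5.* The two lemmas bound the expected revenue from below by
$$(\alpha-O(\epsilon))\,\mathbf E\bar f(b)-C\,\mathbf ED.$$
In each block, $H$ is the revenue of a second-price auction among $T_0$. Thus $\mathbf EH\le\Delta_B$, and $\mathbf ED\le C\Delta$.

Deleting $T_0$ loses at most an $\epsilon$ fraction of $\mathrm{OPT}$. By (2), capping loses at most a further $\mathbf E\sum_{i\in B\setminus T_0}(\varphi_i-H)^+$ in block $B$.

Let $H_{-i}$ be the second-highest value in $T_0\setminus\{i\}$, or zero if there is none. The quantity $(\varphi_i-H_{-i})^+$ is independent of whether $i\in T_0$. Since $\varphi_i\le v_i$, it is positive for at most two members of $T_0$. Therefore
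$$\mathbf E\sum_{i\in B\setminus T_0}(\varphi_i-H)^+
\le\frac1\epsilon\,\mathbf E\sum_{i\in T_0}(\varphi_i-H_{-i})^+
\le\frac{2\Delta_B}{\epsilon}.$$
It follows that $\mathbf E\bar f(b)\ge(1-\epsilon)\mathrm{OPT}-2\Delta/\epsilon$. $\square$

### 3.4 Markets of Arbitrary Size

**Corollary 3.11.** *There is an absolute constant $c>0$ and a truthful prior-independent mechanism, using one sample per bidder, that earns at least $(c/g)\mathrm{OPT}$ in every downward-closed permutation environment with $g$ blocks and independent regular bidders.*

PROOF. We first give an auction that earns $\Delta_B/4$ from a block $B$. Let $t_i$ be the highest bid in $B$ other than $i$'s, or zero if there is none. Offer each bidder the price of Lemma 3.3 for cost $t_i$. This price is at least $2t_i$, so at most one bidder with a positive bid accepts. The expected revenue is at least $\sum_i\mathbf E(\varphi_i/2-t_i)^+$.

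If $v_{(2)}$ denotes the second-highest value, then
$$\tfrac12\max_i\varphi_i^+\le v_{(2)}+\sum_i(\varphi_i/2-t_i)^+.$$
A fair mixture with the second-price auction therefore earns at least $\Delta_B/4$. Running this in a uniformly random block earns at least $\Delta/(4g)$.

For a suitable absolute $\epsilon$, Rescored Sample earns at least $(\mathrm{OPT}/4-C\Delta)^+$. Choose between these two mechanisms with a fair coin. $\square$

**Remark 3.12.** The corollary also applies without external samples in the attribute model of [9], provided the placement is random. Suppose there is one block and every bidder shares a public attribute, and hence a distribution, with another bidder. Pair bidders at random within each attribute, and use a random member of each pair as the other's sample. Each bidder remains eligible with probability at least $1/3$. Conditional on the eligible bidders and the set of positions they occupy, their placement is uniform. The guarantee therefore loses at most a factor of three.

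## 4. GUARANTEES FROM SEVERAL SAMPLES

More samples let us approach each bidder's monopoly revenue. A fixed number still leaves the far tails unknown. Throughout this section, $\theta=1-1/e$.

### 4.1 Approaching $1-1/e$

We use a version of the guarded empirical reserve of [9].

**Lemma 4.1.** *For every $\eta\in(0,1/10)$, some reserve rule using $O(\eta^{-4}\log(1/\eta))$ samples has local ratio $(1-5\eta)\theta$.*

PROOF. Let $\rho$ maximize empirical revenue among prices whose empirical sale probability is at least $\eta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\eta$ all empirical sale probabilities have error at most $\eta^2$.

By concavity, some price with sale probability at least $2\eta$ earns a $1-2\eta$ fraction of the monopoly revenue. On the event above, $\rho$ therefore earns at least a $1-4\eta$ fraction. This settles $t=0$.

For $t>0$, take $\tau=tW$, where $W$ has density $1/(z(z-1))$ on $[1/\theta,\infty)$. The density integrates to $-\ln(1-\theta)=1$. Let $q^*$ maximize $\theta R(q)-tq$. We may assume the maximum is positive. Put $p^*=v(q^*)$.

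Revenue is unimodal in the price for a regular distribution. So if $\rho$ is accurate and $\tau\le p^*$, the price $\max\{\rho,\tau\}$ earns revenue at least $(1-4\eta)R(q^*)$. At least a $1-1/W$ fraction of this is profit. The expected profit is thus at least
$$(1-5\eta)R(q^*)\int_{1/\theta}^{p^*/t}\frac{dz}{z^2}
=(1-5\eta)\,\mathbf E(\theta\varphi-t)^+
\ge\mathbf E\big((1-5\eta)\theta\varphi-t\big)^+.\qquad\square$$

Theorem 3.5 now gives the following.

**Theorem 4.2.** *For every $\epsilon>0$ there are $m(\epsilon)$ and $C(\epsilon)$ with the following property. A truthful prior-independent mechanism using $m(\epsilon)$ samples per bidder earns at least*
$$(1-1/e-\epsilon)\,\mathrm{OPT}-C(\epsilon)\,\Delta$$
*in every downward-closed permutation environment with independent regular bidders.*

### 4.2 A Matching Impossibility Result

**Theorem 4.3.** *Fix $m$, $C$ and $\epsilon>0$. No truthful, individually rational mechanism with $m$ samples per bidder earns $(1-1/e+\epsilon)\mathrm{OPT}-C\Delta$ in every multi-unit auction with independent regular bidders, viewed as one block.*

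PROOF. Take $t$ large and set $h=t^2$. Draw independent caps $r_i\in[t/\theta,h]$ with
$$\Pr[r_i\ge p]=\frac{(1-\theta)p}{p-t}\qquad\text{for }p\in[t/\theta,h].$$
Given $r_i$, let $v_i=\min\{r_i,1/U_i\}$ with $U_i$ uniform. Its revenue curve is $\min\{r_iq,1\}$, so it is regular. All expectations below also average over the caps.

The price $r_i$ earns expected revenue one. Its average sale probability is
$$\bar q=\mathbf E[1/r_i]
\le\frac1h+\int_0^{\theta/t}\left(1-\frac{1-\theta}{1-tu}\right)du
=\frac1h+\frac{2\theta-1}{t}.$$
Sell $k=\lceil n\bar q\rceil$ units. At the prices $r_i$, expected demand in excess of $k$ is at most $\sqrt n$. Hence $\mathbf E\,\mathrm{OPT}\ge n-h\sqrt n$, while $\Delta\le h$.

Now consider any truthful mechanism. Given the samples and the other bids, its expected profit from bidder $i$ at cost $t$ is at most that of the best posted price for her posterior distribution.

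With probability at least $1-m/t$, all of her samples are below $t$. They then reveal nothing about $r_i$, and every price $p\ge t$ has profit
$$(p-t)\frac{\Pr[r_i\ge p]}p\le1-\theta.$$
Otherwise her expected profit is at most one, since no price earns more than one for any cap.

At most $k$ units are sold, so the expected revenue is at most
$$tk+n(1-\theta+m/t)\le n\big(\theta+(m+1)/t\big)+t.$$
Choose $t>2(m+1)/\epsilon$ and let $n$ grow. The proposed guarantee fails on average, and therefore fails for some fixed caps. $\square$
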